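# Policy Gradients Halve the Complexity Exponent of Global Optimization: Sharp Bounds for Closed-loop Policy Search

Claude

*Autonomous unpublished manuscript*

***Abstract*— Policy-gradient estimates are often passed to a global optimizer in the hope of saving closed-loop experiments. This paper determines how many experiments they can save. We consider Gaussian policies with $d$ linear gains acting for $N$ steps on an arbitrary unknown plant with bounded excitation. Let $L=\log(1/\varepsilon)/\log\log(1/\varepsilon)$. For large $d$ and $N$, finding a globally $\varepsilon$-optimal policy from returns alone takes $d^{(2+o(1))L}$ episodes. Gradients measured with independent additive noise leave this rate unchanged. With REINFORCE estimates, the rate is $\min\{d,N\}^{(1+o(1))L}$: the exponent is halved, and the horizon can replace the dimension. All three rates come with matching upper and lower bounds. If only the variance of the estimator is bounded, REINFORCE estimates allow global optimization at a cost independent of $d$ and $N$, whereas exact derivatives of all orders require exponentially many queries in $d$.**

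## I. Introduction

Tuning a feedback policy on an unknown plant is a nonconvex problem in which every evaluation costs an experiment. This has motivated global optimizers that use gradients as well as function values [1], [2], [3]. Makrygiorgos, Paulson, and Mesbah [1] supply REINFORCE estimates [4] to Bayesian optimization and report substantial empirical gains. They model each estimate as the true gradient plus i.i.d. noise. Their regret bound coincides with the zeroth-order one, and they leave high-dimensional problems to future work. This raises a basic question: how much can policy gradients reduce the cost of finding a globally optimal policy?

Existing theory addresses neighboring questions. Shekhar and Javidi [3] show that noisy gradients reduce regret for objectives drawn from a Gaussian process prior. Vemula, Sun, and Bagnell [5] observe that exploration in parameter space pays for the dimension, while exploration in action space pays for the horizon. Their multi-step results are upper bounds for reaching stationary points. Paczolay et al. [6] prove lower bounds under reward and score feedback, again for stationarity. Global guarantees for policy gradient methods rest on structure such as gradient domination [7], [8]. When entire trajectories are retained, importance sampling gives global guarantees without such structure [9], [10]. To our knowledge, the minimax cost of global search from policy gradients has not been determined.

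Here we determine it for linear Gaussian policies on arbitrary plants. With $D=\min\{d,N\}$, the numbers of episodes are as follows. Corollary 1 and Theorem 3 give the precise regimes.

| Feedback | Bounded excitation | Bounded variance, fixed small $\varepsilon$ |
|---|---|---|
| Return | $d^{(2+o(1))L}$ | $e^{\Omega(d)}$ |
| Return and gradient oracle | $d^{(2+o(1))L}$ | $e^{\Omega(d)}$, even without noise |
| Return and REINFORCE estimate | $D^{(1+o(1))L}$ | $O(1)$ |

The gain therefore comes from the fluctuations of the REINFORCE estimate, which carry information about distant policies. No analysis that holds under the additive noise model can capture it. The gain is also limited: no polynomial complexity is possible, although trajectories give one that is linear in $D$.

The proofs rest on three ideas. The first is a sufficient condition for global optimality in terms of the score. The second is an importance weight whose unobserved part is recovered by extrapolation. The third is a plant that hides its reward from the score. We combine them with standard tools: projected gradient steps and the median of means [11], enumeration of the decisions of an online learner [12], gradient-based subspaces [13], and moment matching along a hidden direction [14]. Costs of the form $d^k$ are familiar from polynomial and ridge bandits [15], [16].

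## II. Problem Statement

### A. Optimization goal and regularity assumptions

An episode has $N$ steps. At step $i$, the plant produces a feature vector $\phi_i\in\mathbb R^d$, and the policy with parameter $x$ applies the input

$$u_i=x^\top\phi_i+\xi_i, \tag{1}$$

where $\xi_i$ is standard normal and independent of the past. At the end, the plant produces a return $R\in[0,1]$.

The plant is an arbitrary sequence of transition kernels. These may involve hidden states and the entire past, but they depend on $x$ only through the inputs. The policy variance and the radius of the search domain are absorbed into the features, and each scalar input counts as one step. This is the setting of [1, Sec. V], with a bounded return and a ball in place of a box.

Let $\mathbb P_x$ be the law of an episode, and let $|\cdot|$ be the Euclidean norm. The goal is to solve

$$f^\star=\max_{x\in X}f(x),\qquad f(x)=\mathbb E_xR,\qquad X=\{x\in\mathbb R^d:|x|\le1\}. \tag{2}$$

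We denote a maximizer by $x^\star$. The *score* and the *excitation matrix* of an episode are

$$S=\sum_{i=1}^N\xi_i\phi_i,\qquad H=\sum_{i=1}^N\phi_i\phi_i^\top .$$

The plant kernels cancel in likelihood ratios. Hence, with $S$ the score at $x$,

$$\frac{d\mathbb P_{x+r}}{d\mathbb P_x}=\exp\Big(r^\top S-\tfrac12r^\top Hr\Big),\qquad x,r\in\mathbb R^d. \tag{3}$$

*Assumption 1 (bounded excitation):* $H\preceq\Lambda I$ almost surely, for a known $\Lambda>0$.

*Assumption 2 (bounded variance):* $\mathbb E_x\operatorname{tr}H\le V$ for all $x\in X$, for a known $V>0$.

Assumption 1 implies Assumption 2 with $V=D\Lambda$, since $H$ has rank at most $D$. Under Assumption 2, the partial sums of $S$ form a square-integrable martingale, and $\mathbb E_xSS^\top=\mathbb E_xH$.

Throughout, $c$ and $C$ are positive constants that depend only on $\Lambda$ and may change between occurrences. The symbol $\xi$ denotes a standard normal variable, and $[t^j]$ extracts the coefficient of $t^j$ in a power series.

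*Lemma 1:* Let Assumption 1 hold, and put $\Gamma_x=d\mathbb P_x/d\mathbb P_0$.

(a) For $x\in X$ and $r\in\mathbb R^d$, we have $\mathbb E_xe^{r^\top S}\le e^{\Lambda|r|^2/2}$ and $\mathbb E_0\Gamma_x^2\le e^\Lambda$.

(b) For $x,y\in X$ and $r=x-y$, we have $|f(x)-f(y)|\le C(\mathbb E_0\,r^\top Hr)^{1/2}\le C|r|$.

(c) The function $f$ extends to an entire function with $|f(z)|\le e^{\Lambda|\operatorname{Im}z|^2/2}$.

*Proof:* By (3), the two expectations in (a) equal $\mathbb E_{x+r}e^{r^\top Hr/2}$ and $\mathbb E_{2x}e^{x^\top Hx}$.

For (b), the inequality $|e^a-e^b|\le(e^a+e^b)|a-b|$ gives

$$|\Gamma_x-\Gamma_y|\le(\Gamma_x+\Gamma_y)\big(|r^\top S|+\sqrt{\Lambda\,r^\top Hr}\big).$$

Take expectations under $\mathbb P_0$, and apply Cauchy–Schwarz and (a).

For (c), put $f(z)=\mathbb E_0[R\exp(z^\top S-z^\top Hz/2)]$. By (a), the integrand is locally dominated by an integrable function, so $f$ is entire. The modulus of the integrand is at most $\Gamma_{\operatorname{Re}z}\,e^{\Lambda|\operatorname{Im}z|^2/2}$. ■

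### B. Feedback models

An algorithm chooses points of $X$ adaptively, possibly at random, and runs one episode at each. We compare four possible observations at a query $x$.

- **Value:** $R$.
- **Gradient oracle:** $R$ and $\nabla f(x)+\zeta$, with independent $\zeta\sim\mathcal N(0,\Lambda I)$.
- **Score:** $R$ and $S$.
- **Trajectory:** $R$ and all features and inputs.

The gradient oracle has the additive noise structure of [1, Eq. (3b)]. Any other fixed noise variance would change only constants.

Score feedback is the information in a return together with its REINFORCE estimate $(R-b)S$. With the baseline $b=-1$, these two quantities determine $S$. Conversely, score feedback determines the estimates for all baselines $b$, as well as their mini-batch averages.

### C. Performance metrics

For $0<\varepsilon\le1/2$, let $n(\varepsilon)$ be the least number of episodes after which some algorithm outputs $\hat x\in X$ with

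$$\mathbb E[f^\star-f(\hat x)]\le\varepsilon$$

on every plant satisfying Assumption 1. We write $n_{\rm val}$, $n_{\rm grad}$, $n_{\rm score}$, and $n_{\rm traj}$ for the four models. As in [1], computation between experiments is not counted.

This quantity also governs cumulative regret. Let $T(\varepsilon)$ be the least $T\ge1$ for which $\mathbb E\sum_{t\le T}(f^\star-f(x_t))\le\varepsilon T$ can be guaranteed. Then

$$n(\varepsilon)\le T(\varepsilon)\le 1+2n(\varepsilon/2)/\varepsilon. \tag{4}$$

For the first inequality, output a uniformly chosen query. For the second, explore and then repeat $\hat x$.

## III. Score-based Global Policy Search

### A. A sufficient condition for global optimality

The first-order necessary condition at $x$ involves the signed quantities $\mathbb E_x[R\,r^\top S]$. The absolute moment $\mathbb E_x|r^\top S|$ controls the objective at any distance.

*Lemma 2:* Under Assumption 2, for $x\in X$ and $r\in\mathbb R^d$,

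$$\mathbb E_x\min\{r^\top Hr,1\}\le49\,\mathbb E_x|r^\top S|,\qquad |f(x+r)-f(x)|\le50\,\mathbb E_x|r^\top S|. \tag{5}$$

*Proof:* Put $b_i=r^\top\phi_i$, $M_i=\sum_{j\le i}b_j\xi_j$, and $q=\sum_ib_i^2=r^\top Hr$.

The convex function $\psi(z)=\sqrt{1+z^2}-1$ satisfies $0\le\psi(z)\le|z|$, and $\psi''\ge1/12$ on $[-2,2]$. For $|z|\le1$, it follows that

$$\psi(z+w)+\psi(z-w)-2\psi(z)\ge\min\{w^2,1\}/12,$$

because the left side is nondecreasing in $|w|$. Since $\mathbb E\min\{\xi^2,1\}>1/2$, we obtain

$$\mathbb E\psi(z+b\xi)-\psi(z)\ge\min\{b^2,1\}/48\qquad(|z|\le1).$$

For $|z|>1$, this increment is nonnegative by convexity. Summing over the steps gives

$$\mathbb E_x\big[\min\{q,1\}\,\mathbf 1\{\max_i|M_i|\le1\}\big]\le48\,\mathbb E_x|M_N|.$$

Doob's inequality gives $\mathbb P_x(\max_i|M_i|>1)\le\mathbb E_x|M_N|$, which proves the first claim.

By (3), the total variation distance between $\mathbb P_x$ and $\mathbb P_{x+r}$ is

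$$\mathbb E_x(1-e^{M_N-q/2})_+\le\mathbb E_x|M_N|+\mathbb E_x\min\{q,1\}.$$

The second claim follows because $R\in[0,1]$. ■

Thus, at a suboptimal point, the score is correlated with the direction to $x^\star$ up to an unknown sign. The next lemma analyzes a walk that is told the correct signs. Let $\Pi$ denote projection onto $X$.

*Lemma 3:* Let $S_0,\dots,S_{J-1}$ be random vectors with $\mathbb E|S_j|^2\le V$. Put $\eta=(VJ)^{-1/2}$, $y_0=0$, and

$$y_{j+1}=\Pi(y_j+\eta s_jS_j),$$

where $s_j\in\{\pm1\}$ is the sign of $S_j^\top(x^\star-y_j)$. Then

$$\frac1J\sum_{j<J}\mathbb E|S_j^\top(x^\star-y_j)|\le\sqrt{V/J}. \tag{6}$$

*Proof:* Projection is nonexpansive, so

$$|x^\star-y_{j+1}|^2\le|x^\star-y_j|^2-2\eta|S_j^\top(x^\star-y_j)|+\eta^2|S_j|^2.$$

Sum over $j$, take expectations, and use $|x^\star|\le1$. ■

The span of a few scores therefore contains a nearly optimal policy.

*Lemma 4:* Under Assumption 1, let $U$ be the span of the scores of $J$ independent episodes at $x=0$. Then

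$$\mathbb E\Big[f^\star-\max_{U\cap X}f\Big]\le C(N/J)^{1/4}.$$

*Proof:* Apply Lemma 3 to these scores with $V=N\Lambda$. Every $y_j$ lies in $U\cap X$ and is independent of $S_j$.

For fixed $y\in X$ and $r=x^\star-y$, we have $r^\top Hr\le4\Lambda$. Lemma 1(b) and the first part of (5) therefore give

$$f^\star-f(y)\le C(\mathbb E_0|r^\top S|)^{1/2}.$$

Substitute $y=y_j$, average over $j$, and apply Jensen's inequality and (6). ■

### B. Estimating the objective by extrapolation

We next estimate $f(x)$, for all $x$ at once, from episodes run near the origin. For a target $x\in X$ and an episode run at $y\in X$, define

$$\text{value feedback:}\quad Z_x=R,\qquad F_x(y)=f(y), \tag{7a}$$

$$\text{score feedback:}\quad Z_x=R\,e^{(x-y)^\top S},\qquad F_x(y)=\mathbb E_x\big[R\,e^{(x-y)^\top H(x-y)/2}\big]. \tag{7b}$$

The statistic (7b) is an importance sampling estimate with the unobserved quadratic term omitted. Restoring that term takes about half as many Taylor coefficients as extrapolating $f$ itself.

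*Lemma 5:* Let Assumption 1 hold. In both cases, $\mathbb E_yZ_x=F_x(y)$ and $\mathbb E_yZ_x^2\le e^{8\Lambda}$, and $F_x$ is entire with

$$|F_x(z)|\le e^{\Lambda(1+|z|)^2/2}. \tag{8}$$

Moreover, for each $k\ge2$ there are known coefficients $a_0,\dots,a_{k-1}\in[0,1]$ such that $\bar f(x)=\sum_{j<k}a_j[t^j]F_x(tx)$ satisfies, on $X$,

$$|\bar f-f|\le\beta_k:=\begin{cases}(e\Lambda/k)^{k/2}&\text{in case (7a)},\\ e^{\Lambda/2}\big(e\Lambda/(2k)\big)^k&\text{in case (7b)}.\end{cases} \tag{9}$$

*Proof:* The moment statements follow from (3) and Lemma 1(a). The bound (8) follows from Lemma 1(c) in case (7a), and from $0\preceq H\preceq\Lambda I$ in case (7b).

In case (7a), take $a_j=1$. Apply Cauchy's estimate to $t\mapsto f(tx)$ on a circle of radius $\sqrt{k/\Lambda}$ about any real point. By Lemma 1(c), the $k$th derivative is at most $k!\,(e\Lambda/k)^{k/2}$ in modulus. Taylor's theorem gives (9).

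In case (7b), put $q=x^\top Hx\in[0,\Lambda]$ and

$$\Phi(w)=\mathbb E_x\big[R\,e^{(1-w)q/2}\big],\qquad t(w)=1-\sqrt{1-w}.$$

Then $\Phi(w)=F_x(t(w)x)$ and $\Phi(1)=f(x)$. Taylor's theorem in the variable $w$ gives

$$\Big|f(x)-\sum_{i<k}[w^i]\Phi\Big|\le e^{\Lambda/2}\frac{(\Lambda/2)^k}{k!}\le\beta_k.$$

Since $t(0)=0$, the sum equals $\bar f(x)$ with $a_j=\sum_{i<k}[w^i]t(w)^j$. The coefficients of $t(w)$ are nonnegative and sum to one. The same is true of every power of $t(w)$, so $a_j\in[0,1]$. ■

*Lemma 6:* In the setting of Lemma 5, let $U$ be a subspace of dimension $m\ge1$. Let $0<\delta\le1/2$ and $\ell=k+\log(1/\delta)$. One randomized query, with a distribution that does not depend on $x$, yields statistics $\hat Z_x$ for all $x\in U\cap X$ such that

$$|\mathbb E\hat Z_x-\bar f(x)|\le2\delta,\qquad \mathbb E\hat Z_x^2\le k^2\delta^{-2}(C\ell^4m)^{k-1}. \tag{10}$$

*Proof:* *Step 1: Gaussian queries.* Let $G$ be a standard Gaussian vector in $U$, and let $s_0=\min\{1/2,1/(4\sqrt\Lambda)\}$. For $0<s<s_0$, put $Y_s=sG/\sqrt m$ and $\tau=s^2/m$. Define polynomials $h_j$ and $W_s$ by

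$$\exp\Big(\frac{t\,x^\top y-t^2|x|^2/2}{\tau}\Big)=\sum_{j\ge0}t^jh_j(y),\qquad W_s=\sum_{j<k}a_jh_j.$$

The $h_j$ are rescaled Hermite polynomials. They are orthogonal under the law of $Y_s$, with second moments $(|x|^2/\tau)^j/j!$. Hence

$$\mathbb EW_s(Y_s)^2\le e\,\tau^{-(k-1)}. \tag{11}$$

The generating function above is the density ratio of $Y_s+tx$ to $Y_s$. Therefore

$$\mathbb E[F_x(Y_s)W_s(Y_s)]=B(s):=\sum_{j<k}a_j[t^j]\,\mathbb EF_x(sG/\sqrt m+tx).$$

For complex $|s|\le s_0$ and $|t|\le2$, (8) bounds the last integrand by $\exp(9\Lambda+\Lambda s_0^2|G|^2/m)$. This bound has fourth moment at most $C$, since $\mathbb Ee^{|G|^2/(4m)}\le2$. Thus $B$ is holomorphic on $|s|<s_0$, with $|B|\le Ck$ and $B(0)=\bar f(x)$.

*Step 2: Richardson extrapolation.* For an integer $K\ge1$, put $\omega_l=(-1)^{l+1}\binom Kl$. If $K\eta\le s_0/4$, the bound for a $K$th finite difference and Cauchy's estimate give

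$$\Big|B(0)-\sum_{l=1}^K\omega_lB(l\eta)\Big|\le\eta^K\max_{[0,K\eta]}|B^{(K)}|\le Ck\,K!\,(2\eta/s_0)^K\le Ck\,2^{-K}.$$

Choose the least $K$ that makes the right side at most $\delta$. Then $2^K\le Ck/\delta$ and $K\le C\ell$. Set $\eta=c_1/\ell^2$, where $c_1=c_1(\Lambda)$ is small enough that $K\eta\le s_0/4$.

*Step 3: staying in $X$.* Let $s=l\eta$ with $1\le l\le K$. Then $1/\tau\ge\ell^2/(Cc_1)^2$, which exceeds $(64k)^2$ for small $c_1$. Since $m\le1/(4\tau)$,

$$\mathbb P(|Y_s|>1)\le2^{m/2}e^{-1/(4\tau)}\le e^{-1/(8\tau)}.$$

Hölder's inequality, (11), and the fourth moment bound now give

$$\big|\mathbb E[F_x(Y_s)W_s(Y_s)\mathbf 1\{|Y_s|>1\}]\big|\le C\tau^{-k/2}e^{-1/(32\tau)}\le Ce^{-1/(64\tau)}.$$

For small $c_1$, this is at most $2^{-K}\delta$.

*Step 4: the statistic.* Draw $l\in\{1,\dots,K\}$ with probability $|\omega_l|/(2^K-1)$, and then draw $Y=Y_{l\eta}$. If $Y\in X$, run an episode at $Y$ and put

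$$\hat Z_x=(2^K-1)\operatorname{sign}(\omega_l)\,W_{l\eta}(Y)\,Z_x.$$

Otherwise put $\hat Z_x=0$. Steps 2 and 3 bound the bias by $2\delta$. By (11) and Lemma 5, the second moment is at most $4^Ke^{8\Lambda+1}(m/\eta^2)^{k-1}$, which gives (10). ■

*Lemma 7:* Let Assumption 1 hold, and let $\dim U=m\ge1$ and $0<\delta\le1/2$. Suppose one randomized query yields, for every $x\in U\cap X$, an estimate of $f(x)$ with bias at most $b$ and second moment at most $M\ge1$. Then $CMm\,\delta^{-2}\log(1/\delta)$ episodes suffice to find $\hat x$ with

$$\mathbb E\Big[\max_{U\cap X}f-f(\hat x)\Big]\le2b+\delta.$$

*Proof:* By Lemma 1(b), a fixed net of at most $(C/\delta)^m$ points contains a $\delta/4$-optimal point of $U\cap X$. Split independent repetitions of the query into groups of size $\lceil256M/\delta^2\rceil$.

At a given net point, Chebyshev's inequality puts each group mean within $\delta/8$ of its expectation with probability at least $3/4$. Take the median of $Cm\log(1/\delta)$ group means. By Hoeffding's inequality and a union bound, all the medians have this accuracy with probability at least $1-\delta/4$. Output the net point with the largest median. ■

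Algorithm 1 collects these steps.

> **Algorithm 1** Global search by extrapolation.
>
> **Input:** accuracy $\varepsilon$ and order $k$. Set $\delta=\varepsilon/8$.
>
> 1. If scores are observed and $d>N\varepsilon^{-4}$, let $U$ be the span of $\lceil CN\delta^{-4}\rceil$ scores at $0$. Otherwise let $U=\mathbb R^d$.
> 2. If $U=\{0\}$, return $0$. Otherwise repeat the query of Lemma 6 on $U$ as often as Lemma 7 requires.
> 3. Return the point selected in Lemma 7.

## IV. Theoretical Analysis of the Sample Complexity

We first bound the cost of Algorithm 1, and then show that its exponents cannot be improved to leading order. The trajectory bounds follow from standard arguments once Lemma 4 is available (compare [9], [10]), and are included for reference.

*Theorem 1:* Let $k\ge2$ be an integer, $\ell=k+\log(1/\varepsilon)$, and $m=\min\{d,N\varepsilon^{-4}\}$.

(a) If $\varepsilon\ge8(e\Lambda/k)^{k/2}$, then $n_{\rm grad}(\varepsilon)\le n_{\rm val}(\varepsilon)\le\varepsilon^{-4}(C\ell^4d)^k$.

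(b) If $\varepsilon\ge8e^{\Lambda/2}(e\Lambda/(2k))^k$, then $n_{\rm score}(\varepsilon)\le\varepsilon^{-4}(C\ell^4m)^k$.

(c) For every $\varepsilon$, $n_{\rm traj}(\varepsilon)\le Cm\,\varepsilon^{-2}\log(1/\varepsilon)$.

*Proof:* Run Algorithm 1. By Lemma 4, the restriction to $U$ loses at most $\delta$ in expectation. When scores are observed, both $\dim U$ and the cost of line 1 are at most $Cm$.

In (a) and (b), the hypothesis says that $\beta_k\le\delta$. By Lemmas 5 and 6, the bias is then at most $3\delta$. Lemma 7, applied conditionally on $U$, bounds the remaining loss by $7\delta$. The total is $8\delta=\varepsilon$. Inserting (10) into the episode count of Lemma 7 gives the stated bounds.

For (c), query at $0$ and apply Lemma 7 to $R\,\Gamma_x$. This estimate is unbiased and has second moment at most $e^\Lambda$. ■

The lower bounds use the following testing argument.

*Lemma 8:* Consider a reference plant and a family of plants indexed by a random $\theta$, with objectives $1/2+g_\theta$ and $\max_Xg_\theta\ge\Delta$. Let $\mathrm{KL}_\theta(x)$ be the Kullback–Leibler divergence of the reference observation law at $x$ from that of plant $\theta$. Suppose that, for every $x\in X$,

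$$\mathbb E_\theta\,\mathrm{KL}_\theta(x)\le\kappa,\qquad \mathbb P_\theta\big(g_\theta(x)>\Delta/2\big)\le1/4,$$

where the expectation and probability are over $\theta$. Then expected regret below $\Delta/4$ on all these plants requires more than $1/(8\kappa)$ episodes.

*Proof:* Suppose $n\le1/(8\kappa)$. A run on the reference plant is independent of $\theta$. By the chain rule, the divergence between the laws of the complete runs is at most $n\kappa$ on average over $\theta$. By Pinsker's and Jensen's inequalities, their average total variation distance is at most $1/4$.

Hence, on plant $\theta$, the event $g_\theta(\hat x)>\Delta/2$ has average probability at most $1/2$. Outside this event the regret is at least $\Delta/2$. ■

We will also use the elementary bound

$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+a)\big)\le4a^2\qquad(|a|\le1/4). \tag{12}$$

*Theorem 2:* Let $k\ge2$ be an integer.

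(a) If $\varepsilon\le c(\Lambda/(2k))^{k/2}$ and $d\ge Ck$, then $n_{\rm grad}(\varepsilon)\ge c(d/k)^{k-1}$ for every $N\ge1$.

(b) If $\varepsilon\le c(\Lambda/(12k))^k$ and $D\ge Ck$, then $n_{\rm score}(\varepsilon)\ge\frac12\big(D/(2\Lambda)\big)^k$.

(c) If $\varepsilon\le c$, then $n_{\rm traj}(\varepsilon)\ge cD/\varepsilon^2$.

*Proof:* In each construction, unused steps have zero features.

*(a)* Let $\mathrm{He}_k$ be the monic Hermite polynomial for the standard normal law, and put

$$\rho(w)=e^{-w^2/2}\,\mathrm{He}_k(\sqrt2w)/\sqrt{k!}.$$

Indritz's inequality [17] states that $|\rho|\le1$ on $\mathbb R$. Completing the square and using $\mathbb E\,\mathrm{He}_k(a+\xi)=a^k$ gives

$$\mathbb E\rho(t+\xi)=e^{-t^2/4}(t/\sqrt2)^k/\sqrt{2\,k!}.$$

Let $\theta$ be uniform on the unit sphere. Plant $\theta$ produces $\phi_1=\sqrt\Lambda\,\theta$ and a Bernoulli return with mean $1/2+\rho(u_1)/4$. With $s=\theta^\top x$,

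$$g_\theta(x)=A\,s^ke^{-\Lambda s^2/4},\qquad A=(\Lambda/2)^{k/2}/\sqrt{32\,k!}.$$

We may take $\Delta=Ae^{-\Lambda/4}\ge c(\Lambda/(2k))^{k/2}$. The reference plant returns a fair coin.

Since $kA\le C$, (12) gives

$$\mathrm{KL}_\theta(x)\le4g_\theta(x)^2+|\nabla g_\theta(x)|^2/(2\Lambda)\le Cs^{2k-2}.$$

The spherical moments satisfy $\mathbb E_\theta s^{2j}\le(2j-1)!!/d^j\le(j/d)^j$. Thus we may take $\kappa=C(k/d)^{k-1}$. Markov's inequality also gives

$$\mathbb P_\theta(g_\theta(x)>\Delta/2)\le4e^{\Lambda/2}(k/d)^k\le1/4$$

when $d\ge Ck$. Lemma 8 proves (a).

*(b)* At each step $i\le D$, the plant draws $\lambda_i$ independently and uniformly from $\{\Lambda/2,\Lambda\}$, and produces $\phi_i=\sqrt{\lambda_i}\,e_i$. Assumption 1 holds. Define

$$\chi_i=\begin{cases}1/\sqrt2,&\lambda_i=\Lambda/2,\\-e^{-u_i^2/2},&\lambda_i=\Lambda.\end{cases}$$

Let $\theta$ be a uniformly random $k$-element subset of $\{1,\dots,D\}$. Plant $\theta$ has a Bernoulli return with mean $\frac12+\frac14\prod_{i\in\theta}\chi_i$. The reference plant has the same features and returns a fair coin. The score has the same law on all these plants.

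The pairs $(\lambda_i,\xi_i)$ are independent, and $\mathbb Ee^{-(a+\xi)^2/2}=e^{-a^2/4}/\sqrt2$. Therefore

$$g_\theta(x)=\frac14\prod_{i\in\theta}\frac{1-e^{-\Lambda x_i^2/4}}{\sqrt8}. \tag{13}$$

Take $x_i=k^{-1/2}$ on $\theta$ and $x_i=0$ elsewhere. Since $1-e^{-a}\ge ae^{-a}$,

$$\max_Xg_\theta\ge\Delta:=\frac14e^{-\Lambda/4}\Big(\frac{\Lambda}{4\sqrt8\,k}\Big)^k\ge c\Big(\frac\Lambda{12k}\Big)^k.$$

We now compute what the score reveals. Let $z_i$ be the $i$th coordinate of $S/\sqrt\Lambda$, and let $\gamma$ be the standard normal density. Given $\lambda_i=\Lambda$, the density of $z_i$ is $\gamma(z)$, and $u_i=z_i+\sqrt\Lambda\,x_i$. Given $\lambda_i=\Lambda/2$, its density is $\sqrt2e^{-z^2/2}\gamma(z)$. By Bayes' rule,

$$\mathbb E_x[\chi_i\mid z_i]=\frac{e^{-z_i^2/2}-e^{-(z_i+\sqrt\Lambda x_i)^2/2}}{1+\sqrt2\,e^{-z_i^2/2}}. \tag{14}$$

The two terms cancel exactly when $x_i=0$. In general, (14) has modulus at most $\min\{1,\sqrt\Lambda|x_i|\}$. By independence,

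$$\mathbb P_x(R=1\mid S)=\frac12+\frac14\prod_{i\in\theta}\mathbb E_x[\chi_i\mid z_i].$$

Hence (12) gives $\mathrm{KL}_\theta(x)\le\frac14\Lambda^k\prod_{i\in\theta}x_i^2$. For $x\in X$ and $D\ge2k$,

$$\mathbb E_\theta\prod_{i\in\theta}x_i^2\le\frac{|x|^{2k}}{k!\binom Dk}\le(2/D)^k.$$

We may therefore take $\kappa=\frac14(2\Lambda/D)^k$.

Finally, (13) gives $g_\theta(x)\le\Delta\,e^{\Lambda/4}k^k\prod_{i\in\theta}x_i^2$. By Markov's inequality,

$$\mathbb P_\theta(g_\theta(x)>\Delta/2)\le2e^{\Lambda/4}(2k/D)^k\le1/4$$

when $D\ge Ck$. Lemma 8 proves (b).

*(c)* We use Assouad's method. Let $\lambda=\min\{\Lambda,1\}$, and let $\theta$ be uniform on $\{\pm D^{-1/2}\}^D\times\{0\}^{d-D}$. The features are $\phi_i=\sqrt\lambda\,e_i$ for $i\le D$. The return is Bernoulli with mean $1/2+\alpha\sin(\sum_{i\le D}\theta_iu_i)$, where $\alpha\le1/4$. Then

$$f(x)=1/2+\alpha e^{-1/2}\sin(\sqrt\lambda\,\theta^\top x).$$

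The regret is thus at least $c\alpha(1-\theta^\top\hat x)\ge c\alpha|\theta-\hat x|^2/2$.

Flipping $\theta_i$ changes the Bernoulli mean by at most $2\alpha|u_i|/\sqrt D$. The resulting divergence is at most $C\alpha^2/D$ per trajectory. If $n\le cD/\alpha^2$, Pinsker's inequality shows that each of the $D$ signs is estimated wrongly with probability at least $1/4$. Then $\mathbb E|\theta-\hat x|^2\ge1/4$. Choosing $\alpha=C\varepsilon$ proves (c). ■

Together, the two theorems determine the exponents.

*Corollary 1:* Fix $\Lambda>0$, let $\varepsilon\to0$, and allow $d$ and $N$ to depend on $\varepsilon$. Put $L=\log(1/\varepsilon)/\log\log(1/\varepsilon)$, and suppose that $\log d/\log\log(1/\varepsilon)\to\infty$. Then, for any $N\ge1$,

$$n_{\rm val}(\varepsilon)=d^{(2+o(1))L},\qquad n_{\rm grad}(\varepsilon)=d^{(2+o(1))L}. \tag{15}$$

If in addition $N\ge d$ or $\log N/\log(1/\varepsilon)\to\infty$, then

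$$n_{\rm score}(\varepsilon)=\min\{d,N\}^{(1+o(1))L}. \tag{16}$$

The same formulas hold for $T(\varepsilon)$.

*Proof:* For fixed $a>0$, the sequence $(a/k)^k$ crosses any fixed multiple of $\varepsilon$ at $k=(1+o(1))L$. The sequence $(a/k)^{k/2}$ does so at $k=(2+o(1))L$. Use the least admissible $k$ beyond this crossing in Theorem 1, and the largest admissible $k$ in Theorem 2.

The hypothesis on $d$ gives $k,\ell=d^{o(1)}$ and $1/\varepsilon=(\log(1/\varepsilon))^L=d^{o(L)}$. This proves (15). Under the additional hypothesis, the same estimates hold with $D$ in place of $d$, and $m=D^{1+o(1)}$. This proves (16). The last claim follows from (4). ■

For example, if $N\ge d$ and $\varepsilon=1/d$, then $n_{\rm score}=n_{\rm grad}^{1/2+o(1)}$. Since $k$ is arbitrary in Theorem 2(b), no algorithm based on returns and REINFORCE estimates has complexity polynomial in $(d,N,1/\varepsilon)$. By the proof of Theorem 1(c), observing the matrix $H$ as well is enough to remove this obstruction.

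## V. Closed-loop Policy Search with Unbounded States

A linear plant with Gaussian disturbances, such as the benchmark of [1], has unbounded states. It satisfies Assumption 2 but not Assumption 1. Under Assumption 2 alone, the gap between scores and gradient oracles becomes exponential.

The upper bound comes from trying every sign sequence in Lemma 3.

> **Algorithm 2** Signed REINFORCE tree.
>
> **Input:** $V$ and $\varepsilon$. Set $J=\lceil10^4V/\varepsilon^2\rceil$ and $\eta=(VJ)^{-1/2}$.
>
> 1. Start with the root $0$. At every node $x$ of depth less than $J$, run one episode and create the two children $\Pi(x\pm\eta S)$.
> 2. At every node of depth less than $J$, average the returns of $\lceil12J/\varepsilon^2\rceil$ new episodes.
> 3. Return the node with the largest average.

*Theorem 3:* Let $V>0$.

(a) On every plant satisfying Assumption 2, Algorithm 2 has expected regret at most $\varepsilon$. It uses at most $14J2^J/\varepsilon^2$ episodes, regardless of $d$ and $N$.

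(b) There is $\varepsilon_0>0$, depending only on $V$, with the following property. Consider any algorithm that observes $R$ and the exact values of $f$ and all its derivatives at each query. If it makes at most $\frac12e^{d/8}-1$ queries, then its expected regret is at least $\varepsilon_0$ on some one-step plant that satisfies Assumption 2 and has a smooth objective.

*Proof:* *(a)* Follow the path $y_0,y_1,\dots$ selected by the signs of Lemma 3. The choice of its $j$th node depends only on episodes at the ancestors of that node. Given these episodes, $S_j$ has the law of a score at $y_j$. Thus (5) and (6) give

$$\mathbb E\min_{j<J}\big(f^\star-f(y_j)\big)\le50\sqrt{V/J}\le\varepsilon/2.$$

Line 2 evaluates fewer than $2^J$ nodes, with $n'=\lceil12J/\varepsilon^2\rceil$ returns each. By Hoeffding's lemma, the expected largest estimation error is at most

$$\sqrt{\log(2^{J+1})/(2n')}\le\varepsilon/4.$$

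The selection therefore loses at most $\varepsilon/2$. The number of episodes is at most $2^J(1+n')\le14J2^J/\varepsilon^2$.

*(b)* Fix a smooth $g:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/2]$ and equals one on $[1,\infty)$. We realize it as a mixture of Gaussian averages.

Let $P_\tau v(t)=\mathbb Ev(t+\sqrt\tau\,\xi)$. For $j\ge0$, put $\tau_j=\frac3{2V}2^{-j}$ and $p_j=\frac34\,4^{-j}$. Define

$$w_0=(2I-P_{\tau_0})g,\qquad w_j=(2I+P_{\tau_j})(I-P_{\tau_j})^2g\quad(j\ge1).$$

Let $Q_\tau=2P_\tau-P_{2\tau}$. The semigroup property gives $P_{\tau_0}w_0=Q_{\tau_0}g$ and $P_{\tau_j}w_j=(Q_{\tau_j}-Q_{\tau_{j-1}})g$ for $j\ge1$. Since $Q_\tau g\to g$ uniformly as $\tau\to0$,

$$\sum_{j\ge0}P_{\tau_j}w_j=g. \tag{17}$$

We have $\|w_0\|_\infty\le3$. For $j\ge1$, apply $\|(I-P_\tau)v\|_\infty\le\tau\|v''\|_\infty/2$ twice. This gives, for all $j\ge0$,

$$\|w_j\|_\infty\le\frac{p_j}{2\alpha},\qquad \alpha=\frac1{2\max\{4,\tau_0^2\|g^{(4)}\|_\infty\}}.$$

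Given a unit vector $\theta$, the plant draws $j$ with probability $p_j$ and produces $\phi_1=\theta/\sqrt{\tau_j}$. Its return is Bernoulli with mean $1/2+\alpha\,w_j(\sqrt{\tau_j}\,u_1)/p_j$. Then $\mathbb E_x\operatorname{tr}H=\sum_jp_j/\tau_j=V$, and (17) gives

$$f(x)=1/2+\alpha\,g(\theta^\top x).$$

Whenever $\theta^\top x\le1/2$, the observation consists of a fair coin, the value $1/2$, and zero derivatives. Run the algorithm on these answers, and draw $\theta$ independently and uniformly from the sphere. For each $x\in X$, the spherical cap bound [18, Lemma 2.2] gives $\mathbb P(\theta^\top x>1/2)\le e^{-d/8}$.

With probability at least $1/2$, no query and no output lies in this cap. The run on plant $\theta$ can be coupled to agree with the simulated run on this event, and its regret is then $\alpha$. The claim holds with $\varepsilon_0=\alpha/2$. ■

Running Algorithm 2 with $\varepsilon$ of order $\sqrt{(1+V)/\log T}$ and then repeating its output gives average regret of that order over $T$ episodes. Score feedback thus permits no-regret global policy search uniformly in the dimension and the horizon. By part (b), exact derivatives do not.

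## VI. Conclusion

We determined the leading exponent of the sample complexity of global search over linear Gaussian policies on arbitrary plants. Gradients with independent additive noise do not change this exponent. REINFORCE estimates halve it and allow the horizon to replace the dimension, but they cannot make the complexity polynomial. Under a variance bound alone, they are exponentially more useful than exact derivatives in the worst case.

These results count experiments. The algorithms use exhaustive search, and the constants can be exponential in $\Lambda$ or $V$, which are large when the exploration noise is small. Two quantitative questions remain open: the sharp score complexity when $N<d$ and $N$ is at most polynomial in $1/\varepsilon$, and the optimal dependence on $V$ and $\varepsilon$ in Theorem 3(a).
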